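\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\hL}{\widehat L}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hR}{\widehat R}
\newcommand{\hG}{\widehat G}
\newcommand{\hw}{\widehat w}
\newcommand{\hd}{\widehat d}
\DeclareMathOperator{\Div}{Div}

\title{Learning Graph Laplacian by Maximum Likelihood:\\ the Critical Isoperimetric Dimension is Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the Laplacian constrained Gaussian likelihood identifies a graph on $n$ vertices from $O(\log n)$ samples. We consider graphs that have bounded weighted degrees, have edge weights bounded away from zero, and satisfy a $D$-dimensional isoperimetric inequality. The worst-case answer changes at $D=2$. For $D>2$, with high probability, thresholding the maximum likelihood estimator returns the true edge set from $O(\log n)$ samples. So does thresholding any critical point of the model with an $\ell_1$ or minimax concave penalty (MCP), provided the penalty parameter is below a constant. No spectral gap or incoherence is assumed. For $D=2$, we construct graphs on which the unpenalized estimator gives weight zero to a true edge with probability at least $0.9$, even with $n^{c}$ samples for an absolute constant $c>0$. Both results rest on a maximum principle for the error in the fitted effective resistances.
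\end{abstract}

\section{Introduction}
A Gaussian graphical model records the conditional dependences among $n$ variables in the non-zero entries of a precision matrix. In graph signal processing and clustering, one often wants this matrix to be the Laplacian of a weighted graph, so that its entries can be read as similarities \cite{lake,egilmez}. The graph is then the object of interest, and it may have to be learned from far fewer samples than variables.

Let $V=\{1,\dots,n\}$ with $n\ge2$, let $e_u$ be the standard unit vectors, and put $b_{uv}=e_u-e_v$. Weights $w_{uv}=w_{vu}\ge0$, with $w_{uu}=0$, define the Laplacian
\[
L=\sum_{u<v}w_{uv}b_{uv}b_{uv}^T
\]
and the weighted degrees $d_u=L_{uu}$. Let $\mathcal L$ be the set of Laplacians of connected graphs on $V$. We observe $k$ independent samples from $\mathcal N(0,L^\dagger)$, where $L\in\mathcal L$ is unknown, and denote their second moment matrix by $S$. With $J=\one\one^T/n$, Egilmez, Pavez and Ortega \cite{egilmez} estimate $L$ by solving
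\begin{equation}\label{l1}
\min_{\Theta\in\mathcal L}\ -\log\det(\Theta+J)+\langle S,\Theta\rangle+\lambda\sum_{u\ne v}|\Theta_{uv}|.\tag{CGL-L1}
\end{equation}
The case $\lambda=0$ is the maximum likelihood estimator. Ying, Cardoso and Palomar \cite{ying} showed that a large $\lambda$ produces a complete graph, and they turned to non-convex penalties. With the MCP \cite{mcp}, that is, $p_\gamma(x;\lambda)=\int_0^{|x|}(\lambda-t/\gamma)_+\,dt$, the model becomes
\begin{equation}\label{mcp}
\min_{\Theta\in\mathcal L}\ -\log\det(\Theta+J)+\langle S,\Theta\rangle+\sum_{u\ne v}p_\gamma(\Theta_{uv};\lambda).\tag{CGL-MCP}
\end{equation}
We allow $\lambda\ge0$ and $\gamma\in(1,\infty]$, so that \eqref{l1} is the case $\gamma=\infty$. Zhang, Toh and Sun \cite{zts} solve \eqref{mcp} by a proximal difference-of-convex algorithm (DCA) and prove that its limit points are critical points. Their evidence that such a point resembles the true graph is numerical, and their simulations use $k=5000n$ samples.

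Existing statistical theory does not settle this point when $k\ll n$. The guarantees in \cite{ying} assume bounds on the non-zero eigenvalues of $L$ and require more samples than edges. The unpenalized estimator is consistent in losses that average over the vertices \cite{ying21,pavez}, as is its analogue for M-matrices \cite{soloff}, but such losses do not control an individual edge. In fixed dimension, its support asymptotically contains the true graph \cite{rez}; see \cite{echave} for recent work on pruning it. Entrywise bounds for general log-determinant programs \cite{ravikumar,loh} assume incoherence or $\ell_\infty$ bounds on an inverse Hessian. For M-matrices, Slawski and Hein \cite{slawski} proposed to threshold the unpenalized estimator. They justified this in high dimension for a graph with one edge and conjectured entrywise accuracy in general. On the other hand, Kelner et al.\ \cite{kelner}, who learn attractive models by nodewise regression without a condition number bound, expected that estimator to fail on ill-conditioned examples.

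For Laplacians, we show that both behaviours occur and that an isoperimetric exponent separates them. Let $\mathcal G(n,D,\theta)$ be the set of $L\in\mathcal L$ such that
\begin{equation}\label{iso}
\max_u d_u\le1,\qquad \sum_{u\in U,\,v\notin U}w_{uv}\ge\theta\,|U|^{1-1/D}\quad\text{whenever }0<|U|\le n/2 .
\end{equation}
Let $\mathcal G_+(n,D,\theta)$ be the subset in which every non-zero weight is at least $\theta$. After scaling, and with $\theta$ independent of $n$, the class $\mathcal G_+(n,3,\theta)$ contains bounded-degree expanders and cubic grids of any fixed dimension at least three \cite{bl}. Their weights may vary arbitrarily between two positive constants. On the grids, the condition number grows polynomially with $n$.

{\it Summary of contributions:}
1) We prove a deterministic entrywise error bound for critical points of \eqref{mcp} when the noise and $\lambda$ are small. It depends on the graph only through its largest degree and its Green function (Theorem~\ref{thm-stab}).
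2) For $D>2$ and $L\in\mathcal G_+(n,D,\theta)$, we show that with high probability every critical point yields the true graph after thresholding, as soon as $k\ge C\log n$ and $\lambda\le c$. The constants depend only on $D$ and $\theta$ (Theorem~\ref{thm-pos}).
3) We show that $D>2$ cannot be weakened to $D\ge2$. For an absolute constant $\theta>0$, there are graphs in $\mathcal G_+(n,2,\theta)$ on which the maximum likelihood estimator deletes a true edge, with probability at least $0.9$, at a sample size polynomial in $n$ (Theorem~\ref{thm-neg}).

{\it Outline:} Section~\ref{sec-stab} proves the maximum principle and the deterministic bound. Sections~\ref{sec-pos} and~\ref{sec-neg} treat $D>2$ and $D=2$, and Section~\ref{sec-con} lists what remains open. Two proofs are given in the appendices.

\section{Stability of the Critical Points of \eqref{mcp}}\label{sec-stab}
This section is deterministic. We express criticality in terms of effective resistances and then bound the error in every weight.

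\subsection{Reformulation of the Optimality Conditions}
For $L\in\mathcal L$, write $\Sigma=L^\dagger$ and let $R_{uv}=b_{uv}^T\Sigma b_{uv}$ be the effective resistance. It is a metric on $V$. The same objects for another Laplacian $\hL\in\mathcal L$ carry hats. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_M^2=x^TMx$.

Put $z_{uv}=b_{uv}^TSb_{uv}$. The derivative of $\log\det(L+J)$ with respect to $w_{uv}$ is $R_{uv}$. Hence $\hL$ is a critical point of \eqref{mcp}, in the sense of \cite{zts}, if and only if for all $u\ne v$
\begin{equation}\label{kkt}
\hR_{uv}\le z_{uv}+2(\lambda-\hw_{uv}/\gamma)_+,\quad\text{with equality if }\hw_{uv}>0 .
\end{equation}
When all $z_{uv}$ with $u\ne v$ are positive, the objective has compact level sets \cite[Lemma~A.1]{zts}, so a critical point exists. For \eqref{l1} it is unique, by strict convexity.

\begin{definition}
Let $L,\hL\in\mathcal L$ and $\Lambda=R-\hR$. We call $\hL$ an \emph{$\eps$-fit} of $L$ if $\Lambda_{uv}\ge-\eps$ for all $u,v$, and $\Lambda_{uv}\le\eps$ whenever $\hw_{uv}>0$.
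\end{definition}

By \eqref{kkt}, every critical point is an $\eps$-fit of $L$ for $\eps\ge\max_{u,v}|z_{uv}-R_{uv}|+2\lambda$. For the rest of this section we assume that
\begin{equation}\label{standing}
\max_u d_u\le 1,\qquad 0<\eps\le 1/4,\qquad \hL\text{ is an $\eps$-fit of }L .
\end{equation}
Let $\Delta=\hL-L$. We have $\Lambda=a\one^T+\one a^T-2(\Sigma-\hS)$, where $a$ is the diagonal of $\Sigma-\hS$. Since Laplacians annihilate $\one$, this gives
\begin{equation}\label{ids}
L\Lambda\hL=\hL\Lambda L=-2\Delta,\qquad
\hL\Lambda\hL=-2\Delta-2\Delta\Sigma\Delta,\qquad
L\Lambda L=-2\Delta+2\Delta\hS\Delta .
\end{equation}
For any Laplacian in $\mathcal L$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
x_u^2\le d_u\|x\|_\Sigma^2\quad\text{for }x\perp\one .
\end{equation}
Since $\Sigma-\hS=\Sigma\Delta\hS$, the symmetrized divergence has the two expressions
\begin{equation}\label{div}
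\Div(L,\hL):=\sum_{u<v}(\hw_{uv}-w_{uv})(R_{uv}-\hR_{uv})=\|\Sigma^{1/2}\Delta\hS^{1/2}\|_F^2 .
\end{equation}
The next lemma collects some first consequences. Part (iii) starts from the basic inequality used in \cite{soloff}.

\begin{lemma}\label{lem-basic}
Assume \eqref{standing}. Then for every vertex $u$:
\begin{enumerate}
\item[\rm(i)] $\hd_u\le(1+3\eps)d_u\le 2d_u$. In particular, $\|L\|\le2$, $\|\hL\|\le4$ and $\|\Delta\|\le4$.
\item[\rm(ii)] $\|\Delta e_u\|^2\le14\eps+\max\{\Lambda_{xy}\mid w_{ux}>0,\ w_{uy}>0\}$.
\item[\rm(iii)] If $L$ has $m$ edges, then $\Div(L,\hL)\le22\,m\eps^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the definition of an $\eps$-fit,
\[
(\hL\Lambda\hL)_{uu}=\sum_{x,y}\hw_{ux}\hw_{uy}\Lambda_{xy}-2\hd_u\sum_x\hw_{ux}\Lambda_{ux}\ge-3\eps\hd_u^{\,2}.
\]
With \eqref{ids} and \eqref{cs}, this yields $\Delta_{uu}+\Delta_{uu}^2/d_u\le\frac32\eps\hd_u^{\,2}$. Equivalently, $\hd_u(1-\frac32\eps d_u)\le d_u$, which proves (i).

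The same expansion shows that $(L\Lambda L)_{uu}$ is at most $2\eps$ plus the maximum in (ii); note that this maximum is non-negative. By \eqref{ids},
\[
\|\Delta e_u\|^2\le2(\Delta\Sigma\Delta)_{uu}\le(L\Lambda L)_{uu}-(\hL\Lambda\hL)_{uu},
\]
and (ii) follows.

For (iii), let $\delta=(\hw_{uv}-w_{uv})_{u<v}$. The two expressions in \eqref{div} give $\|\delta\|^2/4\le\Div\le\eps\|\delta\|_1$. The entries of $\delta$ sum to at most $\frac32\eps n$ by (i), and at most $m$ of them are negative. Thus $\|\delta\|_1\le\frac32\eps n+2\sqrt m\,\|\delta\|$, and $\Div\le\frac32\eps^2n+4\eps\sqrt{m\Div}$. Since $n\le2m$, we get $\Div\le3\eps^2n+16\eps^2m\le22m\eps^2$.
\end{proof}

\subsection{A Maximum Principle}
An $\eps$-fit bounds $\Lambda$ from above only on the fitted edges. Nevertheless, $\Lambda$ is almost subharmonic in each variable at every pair of vertices. The estimate is analogous to the Lewy--Stampacchia inequality for obstacle problems \cite{ls}.

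\begin{lemma}\label{lem-max}
Assume \eqref{standing}. Then $(L\Lambda)_{uv}\le2\eps d_u$ and $(\hL\Lambda)_{uv}\le2\eps\hd_u$ for all $u,v$.
\end{lemma}
\begin{proof}
Fix $u$. Let $U=\{u\}\cup\{v\mid\hw_{uv}>0\}$ and $h(v)=(L\Lambda)_{uv}$. For $v\in U$,
\[
h(v)=\sum_xw_{ux}(\Lambda_{uv}-\Lambda_{xv})\le2\eps d_u .
\]
For $v\notin U$, \eqref{ids} gives $(\hL h)(v)=-2\Delta_{uv}=-2w_{uv}\le0$. So outside $U$, the value of $h$ is at most a weighted average of its values at the neighbours in the fitted graph. That graph is connected, so $h$ attains its maximum on $U$. For the second bound, take the same $U$ and $h(v)=(\hL\Lambda)_{uv}$. Then $h\le2\eps\hd_u$ on $U$, and $(Lh)(v)=-2w_{uv}\le0$ outside $U$.
\end{proof}

For $\mu>0$ define
\[
P_\mu=\mu(L+\mu I)^{-1},\quad G_\mu=(L+\mu I)^{-1}-J/\mu,\quad
\rho=\max_u\Sigma_{uu},\quad \tau(\mu)=\max_u(\Sigma-G_\mu)_{uu}.
\]
The matrix $P_\mu$ is symmetric and stochastic. It is the transition matrix of the random walk with generator $-L$, stopped at an exponential time of rate $\mu$. We have $0\preceq G_\mu\preceq\Sigma$, and $\tau(\mu)$ measures the part of the Green function accumulated after that time. Defining $\hG_\mu$ from $\hL$ in the same way, the resolvent identity gives
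\begin{equation}\label{res}
\hG_\mu=G_\mu-G_\mu\Delta G_\mu+Q_\mu,\qquad Q_\mu:=G_\mu\Delta\hG_\mu\Delta G_\mu\succeq0 .
\end{equation}
We next show that the error is small on average along the walk, wherever it starts.

\begin{lemma}\label{lem-avg}
Assume \eqref{standing} and let $0<\nu\le1$. Then for every $u$,
\[
\sum_x(P_\nu)_{ux}\|\Delta e_x\|^2\le70\eps+36\nu\rho .
\]
\end{lemma}
\begin{proof}
Take $\mu=\nu/2$ and drop the subscript $\mu$ from $G$, $\hG$ and $Q$. By \eqref{ids}, $2\Delta G=-\hL\Lambda LG=\hL\Lambda(P_\mu-I)$. So Lemma~\ref{lem-max} gives
\begin{equation}\label{DG}
2(\Delta G)_{xx}\le2\eps\hd_x+\sum_v\hw_{xv}\Lambda_{xv}\le6\eps .
\end{equation}
Let $Y=G\Delta G+\Sigma-G$ and let $y$ be its diagonal. Then $(L+\mu I)Y=\Delta G+\mu\Sigma$. Also $y_u\ge-(GLG)_{uu}\ge-\rho$, because $\Delta\succeq-L$. By \eqref{res}, $Q\preceq Y+\hS-\Sigma$, and hence $b_{xv}^TQb_{xv}\le b_{xv}^TYb_{xv}+\eps$. Expanding the quadratic forms and using \eqref{DG}, we obtain
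\begin{align*}
g_x:=\sum_vw_{xv}b_{xv}^TQb_{xv}
&\le\eps+2\big((L+\mu I)Y\big)_{xx}-\big((L+\nu I)y\big)_x\\
&\le7\eps+\nu\rho-\big((L+\nu I)y\big)_x .
\end{align*}
Applying $P_\nu$ gives $(P_\nu g)_u\le7\eps+\nu\rho-\nu y_u\le7\eps+2\nu\rho$.

It remains to compare $g_x$ with $\|\Delta e_x\|^2$. Since $Le_x=\sum_vw_{xv}b_{xv}$ and $d_x\le1$, we have $\|Le_x\|_Q^2\le g_x$. Since $\hG\succeq(I-J)/5$, it follows that $\|\Delta GLe_x\|^2\le5g_x$. Finally, $\Delta e_x=\Delta GLe_x+\mu\Delta Ge_x$ and $\|\mu Ge_x\|^2\le\mu G_{xx}\le\mu\rho$. Therefore $\|\Delta e_x\|^2\le10g_x+16\nu\rho$, and the lemma follows.
\end{proof}

The maximum principle now turns this average into a pointwise bound.

\begin{theorem}\label{thm-stab}
Assume \eqref{standing}, and put $\nu=\eps^{2/3}$ and $\mu=\eps^{1/9}$. Then for all $u,v$,
\begin{align}
R_{uv}-\hR_{uv}&\le\sum_{x,y}(P_\nu)_{ux}(P_\nu)_{vy}\,\|b_{xy}\|^2_{\Sigma-G_\mu}+110\sqrt\rho\,\eps^{1/9},\label{local}\\
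|\hw_{uv}-w_{uv}|&\le16\,\tau(\eps^{1/9})+440\sqrt\rho\,\eps^{1/9}.\label{global}
\end{align}
\end{theorem}
\begin{proof}
We have $\Lambda=P_\nu\Lambda+\nu^{-1}P_\nu L\Lambda$. By Lemma~\ref{lem-max}, $\Lambda_{uv}\le(P_\nu\Lambda)_{uv}+2\eps/\nu$. Using this in each variable gives
\begin{equation}\label{sub}
\Lambda_{uv}\le(P_\nu\Lambda P_\nu)_{uv}+4\eps/\nu .
\end{equation}
By \eqref{res}, $\hS\succeq\hG_\mu\succeq G_\mu-G_\mu\Delta G_\mu$. Let $r_x=\|\Delta e_x\|$. Since $G_\mu b_{xy}=P_\mu b_{xy}/\mu$ and $\|P_\mu b_{xy}\|\le\sqrt2$,
\[
\Lambda_{xy}\le\|b_{xy}\|^2_{\Sigma-G_\mu}+\mu^{-2}b_{xy}^TP_\mu\Delta P_\mu b_{xy}
\le\|b_{xy}\|^2_{\Sigma-G_\mu}+\sqrt2\,\mu^{-2}\big((P_\mu r)_x+(P_\mu r)_y\big).
\]
We insert this in \eqref{sub}. As $2\nu\le\mu$, the matrix $P_\nu P_\mu=(\mu P_\nu-\nu P_\mu)/(\mu-\nu)$ is entrywise at most $2P_\nu$. By Lemma~\ref{lem-avg} and Jensen's inequality, $\Lambda_{uv}$ therefore exceeds the sum in \eqref{local} by at most
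\[
4\eps^{1/3}+4\sqrt2\,\mu^{-2}\sqrt{70\eps+36\nu\rho}\le110\sqrt\rho\,\eps^{1/9}.
\]
Here we used $\eps\le\nu$ and $\rho\ge1/4$; the latter holds because $\Sigma\succeq(I-J)/2$. This proves \eqref{local}.

The sum in \eqref{local} is at most $4\tau(\mu)$, and $\Lambda_{uv}\ge-\eps$. Thus $\max|\Lambda_{xy}|\le4\tau(\mu)+110\sqrt\rho\,\eps^{1/9}$. The rows of $L$ and $\hL$ have $\ell_1$ norms at most $2$ and $4$, so \eqref{global} follows from $2\Delta=-L\Lambda\hL$.
\end{proof}

Thus the weights are stable, uniformly in $n$, on every family with $\max_ud_u\le1$ on which $\rho$ is bounded and $\tau(\mu)\to0$ uniformly as $\mu\to0$. This is a form of uniform transience. It involves neither sparsity nor the distribution of the data.

\section{Recovery Above Dimension Two}\label{sec-pos}
In this section, we apply Theorem~\ref{thm-stab} to Gaussian samples. The passage from isoperimetry to transience is classical \cite{nash,varopoulos}. We need the following version for finite graphs.

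\begin{lemma}\label{lem-nash}
Let $D>2$ and $L\in\mathcal G(n,D,\theta)$. Then $\rho\le C$ and $\tau(\mu)\le C\mu^{1-2/D}$ for all $\mu>0$, where $C$ depends only on $D$ and $\theta$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app-nash}.
\end{proof}

\begin{theorem}\label{thm-pos}
Let $D>2$ and $\theta>0$. There are $c,C>0$, depending only on $D$ and $\theta$, such that for each $L\in\mathcal G(n,D,\theta)$ the following holds with probability at least $1-n^{-2}$. For all $\gamma\in(1,\infty]$ and $\lambda\ge0$ with
\[
\eta:=\lambda+\sqrt{(\log n)/k}\le c,
\]
every critical point $\hL$ of \eqref{mcp} has these properties:
\begin{enumerate}
\item[\rm(I)] (Entrywise error) $\ \max_{u,v}|\hw_{uv}-w_{uv}|\le C\eta^{(D-2)/(9D)}$.
\item[\rm(II)] (Exact recovery) If $L\in\mathcal G_+(n,D,\theta)$, then the pairs with $\hw_{uv}>\theta/2$ are exactly the edges of $L$, and $\|\hL-L\|\le C\eta^{(D-2)/(9D)}$.
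\end{enumerate}
\end{theorem}
\begin{proof}
The variable $kz_{uv}/R_{uv}$ has the $\chi^2_k$ distribution, and $\mathbb P(|\chi_k^2/k-1|>t)\le2e^{-kt^2/8}$ for $0<t\le1$. So if $k\ge36\log n$, then with probability at least $1-n^{-2}$,
\begin{equation}\label{conc}
|z_{uv}-R_{uv}|\le6R_{uv}\sqrt{(\log n)/k}\quad\text{for all }u,v .
\end{equation}
Since $R_{uv}\le4\rho$, every critical point is then an $\eps$-fit of $L$ with $\eps=(24\rho+2)\eta$. For small $c$ we have $\eps\le1/4$, and (I) follows from \eqref{global} and Lemma~\ref{lem-nash}.

After decreasing $c$, the bound in (I) is less than $\theta/2$, which gives exact recovery in (II). In that case each vertex has at most $1/\theta$ neighbours, so Lemma~\ref{lem-basic}(i) gives
\[
\sum_v|\hw_{uv}-w_{uv}|=\hd_u-d_u+2\sum_v(w_{uv}-\hw_{uv})_+\le3\eps+\frac2\theta\max_v|\hw_{uv}-w_{uv}| .
\]
The norm $\|\hL-L\|$ is at most twice the largest of these sums.
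\end{proof}

\begin{remark}
Almost surely $z_{uv}>0$ for $u\ne v$, so the descent sequence generated by the proximal DCA of \cite{zts} is bounded even though $S$ is singular. If the proximal parameters have a positive limit, all its limit points are critical \cite[Theorem~2.2]{zts}. Theorem~\ref{thm-pos} therefore applies to that algorithm, run with the full connectivity matrix, from any initial point.
\end{remark}

\begin{remark}
For small $\theta$, the order $\log n$ in (II) is optimal. Take a $3$-regular expander with weights $1/8$ and add one more edge of weight $1/8$. For large $n$ this gives at least $n$ graphs in $\mathcal G_+(n,D,\theta)$. The law of one sample from each has bounded Kullback--Leibler divergence from that of the expander, whose resistances are bounded. By Fano's inequality, any method needs $\Omega(\log n)$ samples to distinguish them.
\end{remark}

\section{Failure in Dimension Two}\label{sec-neg}
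In this section, we show that at $D=2$ the convex estimator can lose an edge altogether, so that no threshold recovers the graph.

\begin{theorem}\label{thm-neg}
There are absolute constants $\theta>0$ and $C_*$ with the following property. Let $N\ge4$ be even, and let
\[
C_*\log N\le k\le N^{1/C_*},\qquad 0\le\lambda\le\sqrt{(\log N)/k}.
\]
Then there are $L\in\mathcal G_+(n,2,\theta)$, with $N^2\le n\le C_*N^2$, and an edge $x_0x_1$ of $L$ such that the solution of \eqref{l1} from $k$ samples has $\hw_{x_0x_1}=0$ with probability at least $0.9$.
\end{theorem}

\begin{remark}
The samples do contain enough information. Subtracting one coordinate from the others gives an attractive Gaussian model on the remaining vertices, with degrees at most $1/\theta$ and non-zero partial correlations at least $\theta$. The method of \cite[Theorem~1]{kelner} recovers its graph from $O(\log n)$ samples. Three choices of the coordinate cover all pairs.
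\end{remark}

The graph will be a long tube whose ends are joined by the edge $x_0x_1$. Sampling noise creates many light false edges along the tube. Together they lower the resistance between its ends by a constant factor. The inequality in \eqref{kkt} is then strict at $x_0x_1$.

\subsection{Construction of the Graph}
We choose constants in the order $\ell$, $K_B$, $K_A$, $\eps_1$, $\omega$, $C_*$. Of these, $\eps_1$ and $\omega$ are small and the others are large, each in terms of its predecessors. In particular, $8\le2\ell\le K_B\le K_A$. The constants $c,C$ depend on none of them, $C'$ may depend on $\ell$ and $K_B$, and $C''$ may also depend on $K_A$. We write $o(1)$ for a quantity that tends to zero as $C_*\to\infty$ with the other constants fixed.

Let $H$ be a $3$-regular graph on $N$ vertices with spectral gap at least $c$. Such graphs exist for all large even $N$ \cite{friedman}. Put $h=\lceil\ell N/(32k)\rceil$. The graph has three parts.
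\begin{enumerate}
\item The \emph{tube} $T$ is the Cartesian product of $H$ with a path on $4kh$ vertices, with all weights $1/8$. The copies of $H$ are called \emph{layers}. We divide them into $4k$ \emph{blocks} of $h$ consecutive layers. Blocks numbered $1$ modulo $4$ are $B$-blocks, and blocks numbered $3$ modulo $4$ are $A$-blocks.
\item To every vertex of a $B$-block we attach a leaf by an edge of weight $1/K_B$. In each $A$-block we select $k^5$ vertices, and attach to each a leaf by an edge of weight $1/K_A$. The two sets of leaves are $B$ and $A$, so $|B|=khN$ and $|A|=k^6$. The neighbour of a leaf is its \emph{parent}.
\item One edge of weight $\omega\le1/8$ joins a vertex $x_0$ of the first layer to a vertex $x_1$ of the last layer.
\end{enumerate}
Let $L$ be the resulting Laplacian. Its degrees are at most one, and $N^2\le n\le\ell N^2$.

We check \eqref{iso} with $D=2$. Let a set $U$ have $n_i$ vertices in layer $i$. At least $c\min(n_i,N-n_i)$ edges of that layer are cut by $U$, as are at least $|n_i-n_{i+1}|$ edges to the next layer. Either all $n_i$ lie on the same side of $N/2$, or two consecutive ones lie on different sides. In both cases at least $c\min(|U\cap T|,|T\setminus U|,N)$ edges of $T$ are cut. If $j$ leaf edges are cut, then $|U|\le2|U\cap T|+j$ and $n-|U|\le2|T\setminus U|+j$. So for $|U|\le n/2$, the number of cut edges is at least $c\min(|U|,N)\ge c\sqrt{|U|/\ell}$. Hence $L\in\mathcal G_+(n,2,\theta)$, where $\theta$ depends only on $\ell$, $K_A$ and $\omega$.

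\subsection{Properties of the Tube}
Let $L'$, $\Sigma'$ and $R'$ refer to the graph without the edge $x_0x_1$. Let $i(x)$ be the layer of $x$, or of its parent if $x$ is a leaf. Let $\pi_i$ be the uniform probability vector on layer $i$ of $T$, and let $\Pi$ be the linear map $e_x\mapsto\pi_{i(x)}$.

\begin{lemma}\label{lem-tube}
{\rm(i)} If $y=\sum_ic_i\pi_i$ with $\sum_ic_i=0$, then $\|y\|^2_{\Sigma'}=\frac8N\sum_iF_i(y)^2$, where $F_i(y)=c_1+\dots+c_i$.

{\rm(ii)} Let $\alpha$ be a vector supported on $T$, on $T\cup B$, or on $V$, and let $K=1$, $K_B$, or $K_A$, respectively. Then
\[
\|\Sigma'(\alpha-\Pi\alpha)\|\le CK\|\alpha\|,\qquad\|\alpha-\Pi\alpha\|_{\Sigma'}^2\le CK\|\alpha\|^2 .
\]
Both statements also hold for the graph with $A$ deleted.
\end{lemma}
\begin{proof}
In (i), the solution of $L'\phi=y$ depends only on $i(x)$ and drops by $8F_i(y)/N$ after layer $i$.

For (ii), move the entry of $\alpha$ at each leaf to its parent, and subtract $\Pi\alpha$. The result has norm at most $C\|\alpha\|$ and sums to zero on each layer. Such vectors form an invariant subspace for the Laplacian of $T$, on which its eigenvalues are at least $c$. So the corresponding potential $\phi$ on $T$ has norm at most $C\|\alpha\|$. Extend it to a leaf $x$ with parent $p$ by $\phi_x=\phi_p+\alpha_x/w_{xp}$. Then $L'\phi=\alpha-\Pi\alpha$ and $\|\phi\|\le CK\|\alpha\|$. Both bounds follow, since $\|\Pi\alpha\|\le C\|\alpha\|$.
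\end{proof}

We have $8\cdot4kh/N=\ell+o(1)$. So for large $\ell$, Lemma~\ref{lem-tube} gives, for $p\in T$,
\begin{equation}\label{rbounds}
R'_{pv}\le2\ell\ \ (v\in T),\qquad R'_{pv}\le2K_B\ \ (v\in B),\qquad R'_{pv}\le2K_A\ \ (v\in A).
\end{equation}
Contracting each layer shows that $R'_{x_0x_1}\ge\ell-8/N$.

The tube is not uniformly transient, so \eqref{global} is of no use here. The local bound \eqref{local} still controls its edges.

\begin{lemma}\label{lem-coarse}
If $\eps_1$ is small enough and $C_*$ is large enough, then every $\eps_1$-fit $\hL$ of $L'$ satisfies
\[
\hw_{uv}\ge0.99\,w_{uv}\ \text{ on the edges of }L',\qquad \hR_{uv}\ge R'_{uv}-3\ell\ \text{ for all }u,v .
\]
In particular, $\hS\preceq\Sigma'/0.99$. The same holds for the graph with $A$ deleted.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm-stab} to $L'$ with $\eps=\eps_1$; here $\rho\le\max R'_{uv}\le C''$. The matrix $\Sigma'-G_\mu$ is dominated both by $\mu\Sigma'^2$ and by $\Sigma'$. Writing $b_{xy}=(b_{xy}-\Pi b_{xy})+\Pi b_{xy}$ and using Lemma~\ref{lem-tube}, we get
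\[
\|b_{xy}\|^2_{\Sigma'-G_\mu}\le C''\mu+16|i(x)-i(y)|/N .
\]
The function $\psi(x)=|i(x)-i(u)|$ satisfies $|L'\psi|\le1$. Hence $(P_\nu\psi)_u=-\nu^{-1}(P_\nu L'\psi)_u\le1/\nu$, and \eqref{local} becomes
\[
R'_{uv}-\hR_{uv}\le16|i(u)-i(v)|/N+32/(\nu N)+C''\eps_1^{1/9}.
\]
This is at most $3\ell$ for all pairs. It is at most $C''\eps_1^{1/9}+o(1)$ for pairs with a common neighbour. By Lemma~\ref{lem-basic}(ii), we can therefore make every entry of $\hL-L'$ smaller than $0.01/K_A$ in absolute value.
\end{proof}

Fix such an $\eps_1\le1/4$. The Sherman--Morrison formula gives $0\le R'_{uv}-R_{uv}\le\omega R'_{uv}R'_{x_0x_1}$. We choose $\omega$ so that the right side is always at most $\eps_1/2$.

\subsection{False Edges and the Loss of a True Edge}
Let $\hL$ be the solution of \eqref{l1}. Put $\bar z_{uv}=z_{uv}+2\lambda$ for $u\ne v$ and $\bar z_{uu}=0$, and define the slack $s=\bar z-\hR$. By \eqref{kkt},
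\begin{equation}\label{slack}
s_{uv}\ge0,\qquad \hw_{uv}s_{uv}=0 .
\end{equation}
The leaves are designed so that, for a leaf in $A$, the largest spurious correlations are with $B$. The vertices of $T$ have too little variance to compete, and the leaves in $A$ are too few. This forces false edges between $A$ and $B$.

\begin{proposition}\label{prop-false}
The parents of $A$ can be selected so that, with probability at least $0.9$, we have $\max|\bar z_{uv}-R'_{uv}|\le\eps_1$ and
\begin{equation}\label{false}
\sum_{v\in B}\hw_{uv}\ge1/k
\end{equation}
for at least three quarters of the leaves $u\in A$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app-false}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-neg}]
We work on the event of Proposition~\ref{prop-false}, on which Lemma~\ref{lem-coarse} applies to $\hL$. In at least $k/2$ of the $A$-blocks, at least half of the leaves satisfy \eqref{false}. There are $k$ $B$-blocks. So for each such $A$-block $I$, there is a $B$-block $I'$ such that the fitted edges between the leaves of $I$ and those of $I'$ have total weight $W\ge k^3/2$.

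Let $\alpha_I=W^{-1}\sum\hw_{uv}b_{uv}$, where the sum is over these edges and $u$ is the endpoint in the earlier block. By the Cauchy--Schwarz inequality, $(\alpha_I^T\phi)^2\le\phi^T\hL\phi/W$ for all $\phi$, so $\|\alpha_I\|^2_{\hS}\le1/W$. Since the fitted degrees are at most $2$, we also have $\|\alpha_I\|^2\le\|\alpha_I\|_1\|\alpha_I\|_\infty\le4/W$. Lemmas~\ref{lem-tube}(ii) and~\ref{lem-coarse} now give
\begin{equation}\label{short}
\|\Pi\alpha_I\|_{\hS}\le C''k^{-3/2}.
\end{equation}

Consider the interval of blocks with ends $I$ and $I'$. The numbers $F_i(\Pi\alpha_I)$ lie in $[0,1]$. They vanish outside this interval and equal one on its interior blocks. Each interval contains $I$ and a block adjacent to $I$, so together the intervals cover at least $k$ blocks. By the Vitali covering lemma, a disjoint subfamily $\mathcal I$ covers at least $k/3$ blocks. Each interval has at least three blocks, so $\mathcal I$ has at least $k/9$ interior blocks.

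Put $y=\pi_1-\pi_{4kh}-\sum_{I\in\mathcal I}\Pi\alpha_I$. Then $F_i(y)\in[0,1]$, and $F_i(y)=0$ on at least a fraction $1/36$ of the layers. Hence
\[
\|y\|^2_{\hS}\le\frac{35}{36}\cdot\frac{\ell+o(1)}{0.99}\le0.99\,\ell .
\]
Now $b_{x_0x_1}=(b_{x_0x_1}-\Pi b_{x_0x_1})+y+\sum_{I\in\mathcal I}\Pi\alpha_I$. By Lemma~\ref{lem-tube}(ii) with $K=1$ and \eqref{short},
\[
\hR_{x_0x_1}^{1/2}\le C+\sqrt{0.99\,\ell}+C''k^{-1/2}.
\]
The last term is $o(1)$, and $C$ does not depend on $\ell$. For large $\ell$, we conclude that $\hR_{x_0x_1}<\ell-1\le\bar z_{x_0x_1}$. By \eqref{slack}, $\hw_{x_0x_1}=0$.
\end{proof}

\section{Conclusion}\label{sec-con}
For graphs with bounded degrees and weights bounded below, we have located the isoperimetric dimension at which thresholded maximum likelihood stops working from logarithmically many samples. Above dimension two it works on every such graph, and so does every critical point of \eqref{mcp} with small $\lambda$. In dimension two it fails on some graphs at a polynomial sample size.

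The exponents in Theorems~\ref{thm-pos} and~\ref{thm-neg} have not been optimized. The lower bound is a worst-case statement and says nothing about particular graphs such as the planar grid. It also covers only \eqref{l1} with small $\lambda$. Our results leave open whether a suitably tuned MCP, followed by thresholding, achieves logarithmic sample complexity on all of $\mathcal G_+(n,2,\theta)$.

\appendix
\section{Proof of Lemma~\ref{lem-nash}}\label{app-nash}
We follow Nash's argument \cite{nash}. Let $g\ge0$ be supported on at most $n/2$ vertices. Integrating \eqref{iso} over the level sets of $g$ and using Minkowski's inequality gives
\[
\sum_{u<v}w_{uv}|g_u-g_v|\ge\theta\|g\|_{D/(D-1)} .
\]
If $f$ has median zero, we apply this to $f_+^2$ and $f_-^2$ and add the results:
\[
\theta\|f\|^2_{2D/(D-1)}\le\sum_{u<v}w_{uv}|f_u-f_v|(|f_u|+|f_v|)\le\sqrt2\,\|f\|_L\|f\| .
\]
H\"older's inequality gives $\|f\|^{2+2/D}\le\|f\|_1^{2/D}\|f\|^2_{2D/(D-1)}$. Therefore
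\[
\theta^2\|f\|^{2+4/D}\le2\|f\|_L^2\|f\|_1^{4/D}.
\]
Fix $u$ and let $y(t)=(e^{-tL}-J)_{uu}\le1$. Take $f$ to be $e^{-tL/2}e_u$ minus its median. Then $\|f\|_1\le1$, $\|f\|^2\ge y(t)$ and $\|f\|_L^2=-y'(t)$. So $-y'\ge\frac12\theta^2y^{1+2/D}$, which integrates to $y(t)\le(\theta^2t/D)^{-D/2}$.

Put $\beta=1-2/D$, so that $0<\beta<\min(1,D/2-1)$. Then $\Sigma_{uu}=\int_0^\infty y(t)\,dt\le C$, and
\[
(\Sigma-G_\mu)_{uu}=\int_0^\infty(1-e^{-\mu t})y(t)\,dt\le\mu^\beta\int_0^\infty t^\beta y(t)\,dt\le C\mu^\beta .
\]
This proves the lemma. \qed

\section{Proof of Proposition~\ref{prop-false}}\label{app-false}
We select the $k^5$ parents in each $A$-block uniformly at random. It suffices to prove the claim with the probability taken over both this selection and the samples. Put
\[
V_0=T\cup B,\qquad\zeta=\sqrt{(\log N)/k}=o(1),\qquad t=\sqrt{K_A}\,\zeta .
\]
Let $X_x\in\mathbb R^k$ be the vector of observations at $x$. Whenever a leaf $u\in A$ is under discussion, $p$ denotes its parent and $g_u=X_u-X_p$. The Gaussian density factorizes over the leaf edges. So the vectors $g_u\sim\mathcal N(0,K_AI_k)$ are independent of each other and of the differences $X_x-X_y$ with $x,y\in V_0$. We call these differences the \emph{base data}. The base data are independent of the selection of parents.

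\medskip\noindent{\bf Step 1: upper bounds on the noise.}
By \eqref{conc} and \eqref{rbounds}, with probability $1-o(1)$ we have $R_{xy}/2\le z_{xy}\le2R_{xy}$ for all pairs, and
\begin{equation}\label{noise}
|\bar z_{xy}-R_{xy}|\le C'\zeta\ \ (x,y\in V_0),\qquad|\bar z_{xy}-R'_{xy}|\le\eps_1\ \ (x,y\in V).
\end{equation}
For $u\in A$ and $v\notin\{u,p\}$, let
\[
\xi_{uv}=\bar z_{up}+\bar z_{pv}-\bar z_{uv}=2\lambda+\frac2k\langle g_u,X_v-X_p\rangle .
\]
Given $X_v-X_p$, this is Gaussian with mean $2\lambda\le2\zeta$ and variance $4K_Az_{pv}/k$. A union bound and \eqref{rbounds} show that, with probability $1-o(1)$,
\begin{equation}\label{xi}
\xi_{uv}\le C_0\sqrt{K_B}\,t\ \ (v\in B),\qquad\xi_{uv}\le C_0\sqrt\ell\,t\ \ (v\in T\cup A),
\end{equation}
where $C_0\ge1$ is absolute. For $v\in A$, the union bound is over at most $k^{12}$ pairs. It gives $\xi_{uv}\le2\zeta+CK_A\sqrt{(\log k)/k}$, which suffices because $\log k\le(\log N)/C_*$.

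\medskip\noindent{\bf Step 2: the solution without $A$.}
Let $L^0$ be the solution of \eqref{l1} on the vertex set $V_0$. It is a function of the base data. We extend it to $V$ by joining each $u\in A$ to its parent with weight $1/\bar z_{up}$. This does not change its resistances $R^0$ on $V_0$. Thus $R^0\le\bar z$ on $V_0$, and $R^0=\bar z$ on all edges of $L^0$.

For $x\in V_0$, let $\tilde e_x=e_x-\Pi e_x$. Let $\sigma_x$, $\sigma^0_x$ and $\widehat\sigma_x$ be the values of $\|\tilde e_x\|^2_M$ for $M=\Sigma$, $(L^0)^\dagger$ and $\hS$. By \eqref{noise} and Lemma~\ref{lem-coarse}, each of these forms is at most $2\|\cdot\|^2_{\Sigma'}$ on zero-sum vectors supported on $V_0$. So the matrix $E$ with columns $\tilde e_x$ satisfies $\|M^{1/2}E\|\le C'$, by Lemma~\ref{lem-tube}(ii). For two of these Laplacians, we have $E^T(L_1^\dagger-L_2^\dagger)E=E^TL_1^\dagger(L_2-L_1)L_2^\dagger E$. By \eqref{div},
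\begin{equation}\label{frob}
\sum_{x\in V_0}\big(\|\tilde e_x\|^2_{L_1^\dagger}-\|\tilde e_x\|^2_{L_2^\dagger}\big)^2\le C'\Div(L_1,L_2).
\end{equation}
The same inequality holds for $L$ and $L^0$ with $A$ deleted from both. There, $L^0$ is a $C'\zeta$-fit of $L$, and Lemma~\ref{lem-basic}(iii) gives
\[
\sum_{x\in V_0}(\sigma_x-\sigma_x^0)^2\le C'khN\zeta^2 .
\]
Call $x\in V_0$ \emph{typical} if $|\sigma_x-\sigma_x^0|\le C'_1\zeta$. We choose $C_1'$, depending only on $\ell$ and $K_B$, so that at most $khN/1000$ vertices are not typical.

Typicality is determined by the base data, and this count uses only the bounds of Step~1 for pairs in $V_0$. The $A$-blocks contain $khN$ vertices of $T$. By Markov's inequality, with probability at least $0.98-o(1)$, at most $|A|/20$ leaves of $A$ have a parent that is not typical. Moreover, in all but at most $k/500$ of the $B$-blocks, at least half of the leaves are typical. Call $u\in A$ \emph{regular} if its parent is typical and the nearest preceding $B$-block has the latter property.

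\medskip\noindent{\bf Step 3: large values of the noise.}
We use two standard facts about a centred Gaussian vector $(Z_v)_{v\in U}$ \cite{blm}. Sudakov's inequality says that if $\mathbb E(Z_v-Z_{v'})^2\ge a^2$ for $v\ne v'$, then $\mathbb E\max Z_v\ge ca\sqrt{\log|U|}$. Gaussian concentration says that if all variances are at most $b^2$, then $\mathbb P(\max Z_v\le\mathbb E\max Z_v-r)\le e^{-r^2/(2b^2)}$.

Condition on the parents and on base data that satisfy the bounds of Step~1 for pairs in $V_0$. For a regular $u$, choose $k^6$ disjoint sets of at least $\sqrt N$ typical leaves in the preceding $B$-block. On each set, $Z_v=\xi_{uv}-2\lambda$ satisfies the hypotheses above with $a^2=4K_AK_B/k$ and $b^2=16K_AK_B/k$, because $z_{vv'}\ge K_B$ and $z_{pv}\le4K_B$. So its maximum is at least $c_0\sqrt{K_B}\,t$, except with probability $N^{-c}$, where $c_0>0$ is absolute.

Since $k^{12}N^{-c}=o(1)$, with probability $1-o(1)$ every regular $u$ has a set $B_u$ of $k^6$ typical leaves in the preceding $B$-block with
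\begin{equation}\label{large}
\xi_{uv}\ge c_0\sqrt{K_B}\,t\quad(v\in B_u).
\end{equation}
The events of Steps 1--3 hold together with probability at least $0.9$. The rest of the proof is deterministic.

\medskip\noindent{\bf Step 4: the optimality conditions at a leaf.}
Fix any $u\in A$. Put
\[
q_v=\hw_{uv}/\hd_u,\qquad\beta_u=\sum_{v\ne p}q_v,\qquad\beta_u^B=\sum_{v\in B}q_v,
\]
and $\Gamma_{yv}=2b_{yp}^T\hS b_{vp}=\hR_{yp}+\hR_{pv}-\hR_{yv}$. For $v\notin\{u,p\}$, the vector $\hL\hS b_{vp}=b_{vp}$ vanishes at $u$. Hence $\Gamma_{uv}=\sum_yq_y\Gamma_{yv}$. Also $\Gamma_{pv}=0$, and $s_{up}=0$ because $\hw_{up}>0$ by Lemma~\ref{lem-coarse}. Therefore
\begin{equation}\label{leaf}
\xi_{uv}=\sum_{y\ne p}q_y\Gamma_{yv}+s_{pv}-s_{uv}.
\end{equation}
Multiply by $q_v$ and sum over $v\notin\{u,p\}$. By \eqref{slack} and \eqref{cs}, the right side becomes at least $2\|\sum_{v\ne p}q_vb_{vp}\|^2_{\hS}\ge2\beta_u^2/\hd_p\ge\beta_u^2$. With \eqref{xi}, this gives
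\begin{equation}\label{beta}
\beta_u^2\le C_0t\big(\sqrt{K_B}\,\beta_u^B+\sqrt\ell\,\beta_u\big),\qquad\text{and so}\qquad\beta_u\le C't .
\end{equation}

\medskip\noindent{\bf Step 5: the slack is small for most leaves.}
Each of $\hL$ and $L^0$ has resistances equal to $\bar z$ on its own edges, and $\hR\le\bar z$. So \eqref{div} gives
\[
\Div(L^0,\hL)\le\sum_{x<y}\hw_{xy}(R^0_{xy}-\bar z_{xy}).
\]
Pairs within $V_0$ and the pairs $up$ contribute at most zero. For $u\in A$ and $v\in V_0\setminus\{p\}$, we have $R^0_{uv}-\bar z_{uv}\le\xi_{uv}$. For another leaf $u'\in A$, we have $R^0_{uu'}-\bar z_{uu'}\le\xi_{uu'}+\xi_{u'p}$. Since $\hd_u\le2/K_A$ by Lemma~\ref{lem-basic}(i), it follows from \eqref{xi} and \eqref{beta} that
\[
\Div(L^0,\hL)\le C't\sum_{u\in A}\hd_u\beta_u\le C'k^6t^2/K_A=C'k^6\zeta^2 .
\]
The constant here does not depend on $K_A$. By \eqref{frob}, $\sum_{x\in V_0}(\sigma_x^0-\widehat\sigma_x)^2\le C'k^6\zeta^2$. So $|\sigma_p^0-\widehat\sigma_p|\le C'\zeta$ for all but $|A|/20$ leaves $u\in A$. Call $u$ \emph{good} if it is regular and satisfies this bound. At least three quarters of the leaves in $A$ are good.

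Fix a good $u$, and write $\operatorname{avg}$ for the average over $v\in B_u$. Since $|B_u|=k^6$, the same sum of squares gives $\operatorname{avg}|\sigma_v^0-\widehat\sigma_v|\le C'\zeta$. As $p$ and the vertices of $B_u$ are typical,
\[
|\sigma_p-\widehat\sigma_p|+\operatorname{avg}|\sigma_v-\widehat\sigma_v|\le C'\zeta .
\]
Write $b_{pv}=\tilde e_p-\tilde e_v+\Pi b_{pv}$, and note that $|i(p)-i(v)|\le3h$. For $M=\Sigma$ or $\hS$, Lemma~\ref{lem-tube} gives
\[
\|\tilde e_p\|_M,\ \|\tilde e_v\|_M\le C',\qquad\|\Pi b_{pv}\|_M\le C'k^{-1/2},\qquad\|\operatorname{avg}\tilde e_v\|_M\le C'k^{-3}.
\]
Expanding the square, we see that $\operatorname{avg}\|b_{pv}\|_M^2$ differs from $\|\tilde e_p\|_M^2+\operatorname{avg}\|\tilde e_v\|^2_M$ by at most $C'k^{-1/2}\le C'\zeta$. Subtracting the two cases and using \eqref{noise}, we obtain
\begin{equation}\label{small}
\operatorname{avg}s_{pv}\le C'\zeta\le t .
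\end{equation}
The last inequality holds once $K_A$ is large in terms of $\ell$ and $K_B$.

\medskip\noindent{\bf Step 6: good leaves are joined to $B$.}
Let $u$ be good, and let $v\in B_u$ have parent $\bar v$. For $y\ne v$, the triangle inequality for $R'$ and \eqref{rbounds} give
\[
R'_{yp}+R'_{pv}-R'_{yv}=R'_{yp}+R'_{p\bar v}-R'_{y\bar v}\le2R'_{p\bar v}\le4\ell .
\]
By Lemma~\ref{lem-coarse}, $\Gamma_{yv}\le4\ell+3\ell+2\eps_1\le8\ell$. Also $\Gamma_{vv}=2\hR_{pv}\le5K_B$. So $\operatorname{avg}\Gamma_{yv}\le8\ell+5K_B/k^6\le9\ell$ for every $y$.

Averaging \eqref{leaf} over $B_u$ and using \eqref{large} and \eqref{small}, we get
\[
c_0\sqrt{K_B}\,t\le9\ell\beta_u+t .
\]
We take $K_B$ so large that $c_0\sqrt{K_B}\ge1+18C_0\ell^{3/2}$. Then $\beta_u\ge2C_0\sqrt\ell\,t$, so the term $C_0t\sqrt\ell\,\beta_u$ in \eqref{beta} is at most $\beta_u^2/2$. Consequently
\[
\beta_u^B\ge\frac{\beta_u^2}{2C_0\sqrt{K_B}\,t}\ge\frac{t}{\sqrt{K_B}}\ge\zeta\ge k^{-1/2}.
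\]
Finally, $\hd_u\ge0.99/K_A$ by Lemma~\ref{lem-coarse}. Hence $\sum_{v\in B}\hw_{uv}=\hd_u\beta^B_u\ge1/k$ when $C_*$ is large. This is \eqref{false}. \qed

\end{document}
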